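\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Private large margin classification in smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, a large margin classifier can be learned under differential privacy from a number of examples that does not depend on the dimension. We show that this fails in uniformly smooth Banach spaces, where non-private and online learning remain dimension-free. For every $p\in(1,2)$ we construct norms on $\R^d$ that are $p$-uniformly smooth with a constant independent of $d$, so that the Perceptron makes $O(\gamma^{-p/(p-1)})$ mistakes at every margin $\gamma$. At a fixed universal margin, however, every private learner needs $\Omega(d^{1/8}/\varepsilon)$ examples and every replicable learner needs $\Omega(d^{1/4})$, whatever the form of the classifiers they return. Consequently, there is a separable uniformly smooth space in which large margin classification is not privately learnable.
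\end{abstract}

\section{Introduction}

The sample size needed to learn a linear classifier with margin $\gamma$ is governed by $\gamma$ rather than by the number of features. This does not require an inner product. Margin classifiers can be formulated in a Banach space \cite{DerLee,SbiCou}, and their statistical behaviour is well understood there \cite{AshEtAl}. Online linear prediction is possible exactly in the spaces that have an equivalent uniformly smooth norm \cite{Pis,SreEtAl}.

Training data are often sensitive, and differential privacy \cite{DwoEtAl} is the standard way to protect them. In Hilbert spaces, privacy preserves the main benefit of the margin: the sample size remains independent of the dimension \cite{NguEtAl,BasMohSur}. The same holds for replicable learning \cite{ImpEtAl,KalEtAl}. These results rest on Gaussian noise or on random projections, which are Euclidean tools. One is thus led to ask whether the margin makes private learning dimension-free in every uniformly smooth space.

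This is the linear case of a well-known question. For total binary classes, private and online learnability are equivalent \cite{AloEtAl}. Whether online learnability still implies private learnability was asked for real-valued classes in \cite{JunEtAl,Gol}, and in \cite{AloHanHolMor} for partial classes, whose basic example is margin classification. A partial class of Littlestone dimension one with no private learner was recently found \cite{Sep}. That result concerns an abstract class at a single scale. A smooth norm is far more demanding, since the whole dual ball must be online learnable on the whole unit ball at every margin. Lower bounds that grow with the dimension are known for private convex optimization in non-Euclidean norms \cite{AsiEtAl,BasGuzNan} and for private adversarially robust learning \cite{GhaEtAl}. They constrain the output to lie in a ball or to resist perturbations, and such bounds already hold in Hilbert space. They do not apply to a learner that only has to classify well.

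The main contribution of this paper is a negative answer, with a lower bound that is polynomial in the dimension. It holds for unrestricted learners, and for norms whose online exponent is arbitrarily close to the Euclidean one. Section \ref{sec:detour} collects the martingale tools. In Section \ref{sec:norm} we show that exponentially many random matrices fit in the unit ball of a smooth norm that dominates the operator norm. The construction is a twisted sum, in the tradition of \cite{EnfEtAl,KalPec}. In Section \ref{sec:lower} we hide a weak rank one signal in these matrices and prove the main result, Theorem \ref{thm:main}. Section \ref{sec:infinite} turns it into a statement about a single Banach space.

\section{Problem statement}

Let $X$ be a real Banach space with unit ball $B_X$ and dual $X^*$. As in \cite{SbiCou}, margins are expressed through the duality product. A distribution $D$ on $B_X\times\{-1,1\}$ \emph{has margin} $\gamma$ if some $w\in X^*$ with $\|w\|\le1$ satisfies
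$$
y\ip{x}{w}\ge\gamma\qquad\mbox{for $D$-almost every }(x,y).
$$
A \emph{$\gamma$-learner} with sample size $n$ is a randomized algorithm that maps $n$ examples to an arbitrary function $h:B_X\to\{-1,1\}$ and has the following property. If the examples are drawn independently from a finitely supported $D$ with margin $\gamma$, then with probability at least $1/2$ the error $D\{h(x)\ne y\}$ is at most $1/4$.

The learner is \emph{$(\varepsilon,\delta)$-private} if, for any two samples $S,S'$ that differ in one example and any event $\mathcal{E}$, its outputs satisfy
$$
\PP(h_S\in\mathcal{E})\le e^{\varepsilon}\,\PP(h_{S'}\in\mathcal{E})+\delta .
$$
It is \emph{replicable} if, for every $D$ as above, two runs with independent samples and the same internal randomness return the same function with probability at least $9/10$.

Let $1<p\le2$. A norm is \emph{$(p,K)$-smooth} if
\begin{equation}\label{eq:smooth}
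\|z+z'\|^p+\|z-z'\|^p\le2\|z\|^p+K\|z'\|^p,\qquad\forall z,z'\in X .
\end{equation}
Such a norm is uniformly smooth, and every uniformly smooth space has an equivalent norm of this kind \cite{Pis}. Hilbert spaces are $(2,2)$-smooth.

Smoothness makes non-private learning easy. Let $M(z)=\{w\in X^*:\ip{z}{w}=\|z\|^2=\|w\|^2\}$ be the duality mapping. The Perceptron keeps the sum $z$ of the vectors $yx$ on which it has erred, and predicts the sign of $\ip{x}{w}$ for some $w\in M(z)$. The following bound is classical in substance (see \cite{GroEtAl,SreEtAl}).

\begin{proposition}\label{prop:perceptron}
In a $(p,K)$-smooth space, the Perceptron makes at most $K^{1/(p-1)}\gamma^{-p/(p-1)}$ mistakes on any sequence in $B_X\times\{-1,1\}$ with margin $\gamma$.
\end{proposition}

\begin{proof}
At a mistake, $y\ip{x}{w}\le0$. Hence $\ip{z-yx}{w}\ge\|z\|^2$, so $\|z-yx\|\ge\|z\|$. By (\ref{eq:smooth}), $\|z+yx\|^p\le\|z\|^p+K$. After $m$ mistakes we therefore have $\gamma m\le\|z\|\le(Km)^{1/p}$.
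\end{proof}

By the usual online-to-batch conversion, there is a $\gamma$-learner whose sample size depends only on $p$, $K$ and $\gamma$. The problem is to decide whether there is also a private one whose sample size depends only on $p,K,\gamma,\varepsilon$ and $\delta$, and grows subpolynomially in $1/\delta$.

\section{A martingale detour}\label{sec:detour}

We first prepare a criterion for the existence of a smooth norm. Fix $r\in(1,2]$. For a normed space $E$, let $\tau_n(E)$ be the least constant such that
$$
\Big(\E\Big\|\sum_{j=1}^n d_j\Big\|^r\Big)^{1/r}\le\tau_n(E)\Big(\sum_{j=1}^n\E\|d_j\|^r\Big)^{1/r}
$$
for all $E$-valued martingale difference sequences on finite probability spaces. We write $S_t^k$ for the space of real $k\times k$ matrices with the Schatten $t$-norm. Two known facts will be used.

\begin{itemize}
\item[(F1)] For $2\le t<\infty$, the numbers $\tau_n(\ell_r^N)$ and $\tau_n(S_t^k)$ are bounded by a constant that depends only on $r$ and $t$. This follows from the smoothness of these spaces \cite{BalEtAl} and the martingale inequality of \cite{Pis}.

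\item[(F2)] Let $1<p<q\le2$ and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Suppose that
$$
\E\Big\|\sum_{j=1}^n\xi_j\,z_j(\xi_1,\dots,\xi_{j-1})\Big\|\le Cn^{1/q}
$$
for all $n$ and all functions $z_j$ with values in $B_E$. Then $E$ has a $K$-equivalent $(p,K)$-smooth norm, where $K$ depends only on $p$, $q$ and $C$. This is Pisier's renorming theorem \cite{Pis}; see also \cite[Sections 4 and 5]{SreEtAl}.
\end{itemize}

The next statement is a quantitative three-space property. Its proof is the argument of Enflo, Lindenstrauss and Pisier \cite{EnfEtAl}, which we repeat in order to follow the constants.

\begin{proposition}\label{prop:three}
Let $Z\neq\{0\}$ and $E$ be finite dimensional normed spaces, and let $Q:Z\to E$ be a linear map of norm at most one. Suppose that every $a\in E$ has a preimage of norm at most $\Lambda\|a\|$, and that $\tau_n(E)\le\kappa$ and $\tau_n(\ker Q)\le\kappa$ for all $n$. Then, for $1<p<r$, every quotient of $Z$ has a $K$-equivalent $(p,K)$-smooth norm, where $K$ depends only on $p,r,\Lambda$ and $\kappa$.
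\end{proposition}

\begin{proof}
For a finite sequence $B=(B_l)$ of random vectors, put $[B]=(\sum_l\E\|B_l\|^r)^{1/r}$. Let $d_1,\dots,d_{n^2}$ be $Z$-valued martingale differences for a filtration $(\mathcal{A}_j)$, with $[d]=1$. Cut them into $n$ consecutive blocks of length $n$, with sums $B_1,\dots,B_n$. Then $[B]\le\tau_n(Z)$ and $[QB]\le\kappa$.

Choose a map $\psi:E\to Z$ with $Q\psi(a)=a$ and $\|\psi(a)\|\le\Lambda\|a\|$, and set
$$
\tilde B_l=\psi(QB_l)-\E\big[\psi(QB_l)\mid\mathcal{A}_{(l-1)n}\big].
$$
These are martingale differences for $(\mathcal{A}_{ln})_l$, with $[\tilde B]\le2\Lambda\kappa$ and $Q\tilde B_l=QB_l$. The differences $B_l-\tilde B_l$ thus take their values in $\ker Q$. Estimating $\sum_l\tilde B_l$ and $\sum_l(B_l-\tilde B_l)$ separately gives
$$
\tau_{n^2}(Z)\le2\Lambda\kappa\,\tau_n(Z)+\kappa\big(\tau_n(Z)+2\Lambda\kappa\big)\le C\,\tau_n(Z),
$$
where $C=C(\Lambda,\kappa)$ and we used $\tau_n(Z)\ge1$. Since $\tau_2(Z)\le2$ and $\tau_n(Z)$ is nondecreasing, $\tau_n(Z)$ grows at most like a fixed power of $\log n$.

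Let $q=(p+r)/2$. Then $\tau_n(Z)\,n^{1/r}\le C'n^{1/q}$ with $C'=C'(p,r,\Lambda,\kappa)$, so $Z$ satisfies the hypothesis of (F2). The same hypothesis holds in any quotient of $Z$, because the functions $z_j$ can be lifted to $B_Z$.
\end{proof}

\section{A smooth renorming theorem}\label{sec:norm}

From now on the data are $k\times k$ matrices, paired by $\ip{z}{w}=\mathrm{tr}(z^Tw)$. We use the following notation:
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix,
\item $\|\cdot\|_{\op}$ is the operator norm and $\|\cdot\|_{S_t}$ is the Schatten $t$-norm,
\item given matrices $x_1,\dots,x_N$, we set $Ta=\sum_ia_ix_i$ for $a\in\R^N$, so that $T^*w=(\ip{x_i}{w})_{i\le N}$.
\end{itemize}
The family $(x_i)$ is called \emph{$A$-spread} if, for every integer $s\ge1$,
\begin{equation}\label{eq:spread}
|\ip{Ta}{w}|\le A\sqrt{s}\,|a|\,|w|\qquad\mbox{whenever $a$ has at most $s$ nonzero entries and }\mathrm{rank}\,w\le s .
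\end{equation}
The case $s=1$ says that $\|x_i\|_{\op}\le A$.

\begin{theorem}\label{thm:norm}
Let $1<p<2$ and $A\ge1$. There is a constant $K=K(p,A)$ such that, for every $A$-spread family $x_1,\dots,x_N$ in $\R^{k\times k}$, some $(p,K)$-smooth norm on $\R^{k\times k}$ satisfies
$$
\|x_i\|\le1\quad(i=1,\dots,N)\qquad\mbox{and}\qquad\|z\|_{\op}\le(A+1)\|z\|\quad(z\in\R^{k\times k}).
$$
\end{theorem}

Note that $K$ depends neither on $k$ nor on $N$. The operator norm itself is not smooth. A Schatten norm will not do either, because our $x_i$ will have on the order of $k$ singular values of order one.

\begin{proof}
Put $r=(p+2)/2$, $\alpha=1/r-1/2$ and $t=2/\alpha$. Let $t^*$ be the conjugate exponent of $t$, and put $\beta=1/t^*-1/2=(1-\alpha)/2$. Then $\alpha,\beta>0$ and $\alpha+\beta>1/2$. The constants $C_1,C_2,C_3$ and $K_0$ below depend only on $p$ and $A$.

\emph{Step 1: two splittings.} Let $a$ have at most $s$ nonzero entries. Write $Ta=P_s(a)+R_s(a)$, where $P_s(a)$ consists of the $s$ leading terms of a singular value decomposition of $Ta$ (all of them if $s\ge k$). Apply (\ref{eq:spread}) with $w=P_s(a)$, and note that each remaining singular value is at most $|P_s(a)|/\sqrt{s}$. This gives
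\begin{equation}\label{eq:split1}
|P_s(a)|\le A\sqrt{s}\,|a|,\qquad\|R_s(a)\|_{\op}\le A|a| .
\end{equation}
Symmetrically, let $w$ have rank at most $s$. Write $T^*w=P'_s(w)+R'_s(w)$, where $P'_s(w)$ keeps the $s$ entries of largest modulus (all of them if $s\ge N$). Applying (\ref{eq:spread}) with $a=P'_s(w)$ gives
\begin{equation}\label{eq:split2}
|P'_s(w)|\le A\sqrt{s}\,|w|,\qquad\|R'_s(w)\|_\infty\le A|w| .
\end{equation}

\emph{Step 2: two almost adjoint maps.} Given $a\in\R^N$, rank its entries by decreasing modulus, and for $i\ge0$ let $a^i$ keep those ranked from $2^i$ to $2^{i+1}-1$. Given a matrix $w$, define $w^j$ in the same way from a singular value decomposition. Then $a^i$ has at most $2^i$ nonzero entries, $w^j$ has rank at most $2^j$, and
\begin{equation}\label{eq:blocks}
|a^i|\le2^{-\alpha i}\|a\|_r,\qquad|w^j|\le2^{-\beta j}\|w\|_{S_{t^*}} .
\end{equation}
Define the nonlinear maps
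$$
b(a)=\sum_iR_{2^i}(a^i)\in\R^{k\times k},\qquad\omega(w)=\sum_jP'_{2^j}(w^j)\in\R^N .
$$
We claim that, for all $a$ and $w$,
\begin{equation}\label{eq:adjoint}
\|b(a)\|_{\op}\le C_1\|a\|_r,\qquad\big|\ip{b(a)}{w}-\ip{a}{\omega(w)}\big|\le C_1\|a\|_r\|w\|_{S_{t^*}} .
\end{equation}
The first bound follows from (\ref{eq:split1}) and (\ref{eq:blocks}). The difference in the second bound equals $\sum_{i,j}\Delta_{ij}$, where
\begin{align*}
\Delta_{ij}&=\ip{R_{2^i}(a^i)}{w^j}-\ip{a^i}{P'_{2^j}(w^j)}\\
&=\ip{a^i}{R'_{2^j}(w^j)}-\ip{P_{2^i}(a^i)}{w^j}.
\end{align*}
The two expressions agree because $\ip{Ta^i}{w^j}=\ip{a^i}{T^*w^j}$. We estimate both by (\ref{eq:split1}) and (\ref{eq:split2}). Since $\|w^j\|_{S_1}\le2^{j/2}|w^j|$, the first has modulus at most $2A\,2^{j/2}|a^i||w^j|$. Since $\|a^i\|_1\le2^{i/2}|a^i|$, the second has modulus at most $2A\,2^{i/2}|a^i||w^j|$. Therefore
$$
|\Delta_{ij}|\le2A\;2^{\min(i,j)/2-\alpha i-\beta j}\,\|a\|_r\|w\|_{S_{t^*}} .
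$$
These bounds are summable, because $\min(i,j)\le(\alpha i+\beta j)/(\alpha+\beta)$ and $\alpha+\beta>1/2$. This proves (\ref{eq:adjoint}).

\emph{Step 3: a twisted sum.} On $Z=\R^{k\times k}\times\R^N$ consider the norm
$$
\|(z,a)\|_Z=\|a\|_r+\sup_{\|w\|_{S_{t^*}}\le1}\big|\ip{z}{w}-\ip{a}{\omega(w)}\big| .
$$
The map $Q(z,a)=a$ has norm at most one from $Z$ to $\ell_r^N$, and its kernel is isometric to $S_t^k$. By (\ref{eq:adjoint}), $\|(b(a),a)\|_Z\le(1+C_1)\|a\|_r$. In view of (F1), Proposition \ref{prop:three} applies to the quotient norm $\|z\|_\circ=\min_a\|(z,a)\|_Z$ on $\R^{k\times k}$.

For every $a$, (\ref{eq:adjoint}) gives
$$
\|z\|_{\op}\le\|z-b(a)\|_{S_t}+\|b(a)\|_{\op}\le C_2\|(z,a)\|_Z ,
$$
so $\|z\|_{\op}\le C_2\|z\|_\circ$. If $e_i$ is the $i$-th basis vector of $\R^N$, then $x_i=b(e_i)+P_1(e_i)$, and so $\|x_i\|_\circ\le1+C_1+A$. Multiplying a norm by a constant does not affect (\ref{eq:smooth}). Proposition \ref{prop:three} therefore yields a $(p,K_0)$-smooth norm $\|\cdot\|_\bullet$ with $\|z\|_{\op}\le\|z\|_\bullet$ and $\|x_i\|_\bullet\le C_3$.

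\emph{Step 4: normalization.} Define
$$
\|z\|=\min_{a\in\R^N}\big(\|a\|_1^p+\|z-Ta\|_\bullet^p\big)^{1/p}.
$$
Clearly $\|x_i\|\le1$. The triangle inequality gives $\|z\|_{\op}\le(A+1)\|z\|$ and $\|z\|_\bullet\le(C_3+1)\|z\|$. Finally, using for both $z+z'$ and $z-z'$ the vector $a$ that is optimal for $z$, we obtain
$$
\|z+z'\|^p+\|z-z'\|^p\le2\|z\|^p+K_0\|z'\|_\bullet^p\le2\|z\|^p+K_0(C_3+1)^p\|z'\|^p . \qedhere
$$
\end{proof}

\section{Privacy and dimension in large margin classifiers}\label{sec:lower}

The main result of the paper reads as follows.

\begin{theorem}\label{thm:main}
There are universal constants $\gamma_0,c_0>0$ and $k_0$ with the following property. For every $p\in(1,2)$ there is a constant $K_p$ such that, for every $k\ge k_0$, some $(p,K_p)$-smooth space $X_k$ of dimension $d=k^2$ satisfies:
\begin{enumerate}
\item If $1/d\le\varepsilon\le1$ and $\delta\le\varepsilon d^{-1/4}$, then every $(\varepsilon,\delta)$-private $\gamma_0$-learner for $X_k$ has sample size $n\ge c_0\,d^{1/8}/\varepsilon$.
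\item Every replicable $\gamma_0$-learner for $X_k$ has sample size $n\ge c_0\,d^{1/4}$.
\end{enumerate}
\end{theorem}

The hard distributions are indexed by a Gaussian parameter $\theta$. Any fixed classifier is accurate for only an $e^{-\sqrt{k}}$ fraction of the parameters. By isoperimetry, the law of the output of an accurate learner must then change quickly with $\theta$, and privacy limits how quickly it can change.

Let $\zeta$ be a standard Gaussian variable. By dominated convergence we can fix a universal $\lambda\in(0,1/3]$ such that
\begin{equation}\label{eq:lambda}
\E\exp(\lambda^2\zeta^2+3\lambda|\zeta|)\le1+\tfrac1{50}.
\end{equation}
We introduce the following notation:
\begin{itemize}
\item $\mu$ is the standard Gaussian measure on the parameters $\theta=(u,v)\in\R^k\times\R^k$,
\item $\varphi(u)=k^{-1/2}(\sin u_1,\dots,\sin u_k)$, $w_\theta=\varphi(u)\varphi(v)^T$ and $m_\theta=\lambda w_\theta$, so that $\|w_\theta\|_{S_1}=|w_\theta|\le1$,
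\item $\nu$ is the law of a $k\times k$ matrix with independent $\mathcal{N}(0,1/k)$ entries,
\item $L_\theta(x)=\exp(k\ip{x}{m_\theta}-k|m_\theta|^2/2)$ is the density, with respect to $\nu$, of the translate of $\nu$ by $m_\theta$.
\end{itemize}
Given $x_1,\dots,x_N$, we put $\F=\{\pm x_1,\dots,\pm x_N\}$ and write $\Ehat$ for the uniform average over $x\in\F$. The distribution $D_\theta$ on $\F$ gives to $x$ a mass proportional to $L_\theta(x)$.

The proof of Theorem \ref{thm:main} rests on four lemmas. In all of them $k$ exceeds a universal constant, and $C$ denotes universal constants. The first lemma chooses $\F$ small enough to be spread and large enough to imitate $\nu$.

\begin{lemma}\label{lem:family}
Let $N=\lceil e^{5k}\rceil$. There are matrices $x_1,\dots,x_N$ and a Borel set $G\subset\R^{2k}$ with $\mu(G)\ge1-1/k$ such that:
\begin{enumerate}
\item The family $(x_i)$ is $12$-spread.
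\item For every $\theta\in G$ and every matrix $w$,
$$
\Ehat L_\theta\ge\tfrac12,\qquad\Ehat\big[L_\theta\ip{x-m_\theta}{w}^2\big]\le\frac{2|w|^2}{k},\qquad\Ehat\big[L_\theta\mathbf{1}\{\ip{x}{w_\theta}<\lambda/18\}\big]\le k^{-4}.
$$
\item $\displaystyle\iint\Big|\Ehat\big[(L_\theta-1)(L_{\theta'}-1)\big]-\big(e^{k\ip{m_\theta}{m_{\theta'}}}-1\big)\Big|\,d\mu(\theta)\,d\mu(\theta')\le e^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $x_i$ independently from $\nu$, and let $G$ be the set of $\theta$ that satisfy item 2. We show that each requirement holds with probability tending to one as $k\to\infty$.

Consider the norm $\|z\|_{(s)}=\max\{\ip{z}{w}:\mathrm{rank}\,w\le s,\ |w|\le1\}$. It is at most $|z|$ and at most $\sqrt{s}\,\|z\|_{\op}$. For a fixed unit vector $a$, the matrix $Ta$ has law $\nu$, so $\E\|Ta\|_{\op}\le2$ \cite{Ver}. By Gaussian concentration,
$$
\PP\big(\|Ta\|_{(s)}>6\sqrt{s}\big)\le e^{-8ks}.
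$$
Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $\min(s,N)$. These nets can be chosen with at most $(5N)^s\le e^{6ks}$ points in total. On each such sphere, the supremum of $\|Ta\|_{(s)}$ is at most twice its maximum on the net. Hence item 1 fails with probability at most $\sum_{s\ge1}e^{-2ks}$.

If $\psi$ takes values in a Euclidean space, then $\Ehat\psi$ is a mean of $N$ independent copies of $(\psi(x)+\psi(-x))/2$. Therefore
\begin{equation}\label{eq:lln}
\E\Big|\Ehat\psi-\int\psi\,d\nu\Big|\le N^{-1/2}\|\psi\|_{L^2(\nu)} .
\end{equation}
We apply this to the three functions
$$
L_\theta,\qquad L_\theta\cdot(x-m_\theta)\otimes(x-m_\theta),\qquad(L_\theta-1)(L_{\theta'}-1).
$$
Their integrals are $1$, $\mathrm{Id}/k$ and $e^{k\ip{m_\theta}{m_{\theta'}}}-1$. Since $\int L_\theta^4\,d\nu=e^{6k|m_\theta|^2}\le e^k$, the Cauchy--Schwarz inequality bounds their $L^2(\nu)$ norms by $Cke^{k/2}$. The right-hand side of (\ref{eq:lln}) is thus at most $Cke^{-2k}$. Item 3 follows from Fubini's theorem and Markov's inequality. Moreover, for a fixed $\theta$, the first two conditions of item 2 fail with probability at most $Ck^2e^{-2k}$.

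Since $\E\sin^2\zeta=(1-e^{-2})/2>1/3$, Hoeffding's inequality shows that $|w_\theta|^2\ge1/9$ outside a set of exponentially small $\mu$-measure. Fix $\theta$ with $|w_\theta|^2\ge1/9$. Under $L_\theta\,d\nu$, the variable $\ip{x}{w_\theta}$ is Gaussian with mean at least $\lambda/9$ and variance at most $1/k$. By Markov's inequality, the third condition of item 2 fails with probability at most $k^4e^{-k\lambda^2/648}$. Altogether $\E\,\mu(G^c)$ is exponentially small in $k$, and a last use of Markov's inequality gives $\mu(G)\ge1-1/k$.
\end{proof}

We fix such a family and such a set $G$. For an odd function $g:\F\to[-1,1]$, let
$$
\Theta_g=\{\theta\in G:\ \E_{D_\theta}\,g\ge1/3\}.
$$
The next proof combines the second moment method for spiked matrices \cite{PerEtAl} with hypercontractivity, which is used in a similar way in one-way communication complexity \cite{GavEtAl}.

\begin{lemma}\label{lem:small}
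For every odd $g:\F\to[-1,1]$ we have $\mu(\Theta_g)\le e^{-\sqrt{k}}$.
\end{lemma}

\begin{proof}
Suppose not, and let $\pi$ be $\mu$ conditioned on $\Theta_g$. Then $d\pi/d\mu\le e^{\sqrt{k}}$. Draw $\theta=(u,v)$ and $\theta'=(u',v')$ independently from $\pi$, and put
$$
U=\sqrt{k}\,\ip{\varphi(u)}{\varphi(u')},\qquad V=\sqrt{k}\,\ip{\varphi(v)}{\varphi(v')},
$$
so that $k\ip{m_\theta}{m_{\theta'}}=\lambda^2UV$.

Given $\theta$, let $\xi\in\{-1,1\}^k$ have independent coordinates with means $\sin u_i$. Define $\xi'$ independently from $\theta'$ in the same way. If $\theta$ had law $\mu$, then $\xi$ would be uniform. Hence the density $f$ of $\xi$ with respect to the uniform measure is at most $e^{\sqrt{k}}$. Let $s\in\R$ and $\rho=\tanh(s/\sqrt{k})$. By Jensen's inequality and the Walsh expansion of $f$,
$$
\E e^{sU}\le\E e^{s\ip{\xi}{\xi'}/\sqrt{k}}=\cosh^k(s/\sqrt{k})\sum_{I\subset\{1,\dots,k\}}\rho^{|I|}\hat f(I)^2 .
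$$
Bonami's hypercontractive inequality \cite{ODo} states that $\sum_I|\rho|^{|I|}\hat f(I)^2\le\|f\|_{1+|\rho|}^2$. As $f$ has mean one, the right-hand side is at most $e^{2|\rho|\sqrt{k}}\le e^{2|s|}$. Therefore $\E e^{sU}\le e^{s^2/2+2|s|}$.

Take $s=\sqrt2\,\lambda\zeta$ and average over $\zeta$. By (\ref{eq:lambda}) we get $\E e^{\lambda^2U^2}\le1+1/50$, and the same holds for $V$. Since $e^{\lambda^2UV}\le(e^{\lambda^2U^2}+e^{\lambda^2V^2})/2$, it follows that $\E e^{k\ip{m_\theta}{m_{\theta'}}}-1\le1/50$. By item 3 of Lemma \ref{lem:family}, the function $\overline L=\int L_\theta\,d\pi(\theta)$ satisfies
$$
\Ehat(\overline L-1)^2\le\tfrac1{50}+e^{2\sqrt{k}-k}<\tfrac1{36}.
$$
On the other hand, $\Ehat[gL_\theta]=\Ehat L_\theta\cdot\E_{D_\theta}g\ge1/6$ for $\theta\in\Theta_g$, and $\Ehat g=0$ because $g$ is odd. Thus $\Ehat[g(\overline L-1)]\ge1/6$, which contradicts the Cauchy--Schwarz inequality.
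\end{proof}

The next step is isoperimetric. Isoperimetry was linked to replicability in \cite{HopEtAl}.

\begin{lemma}\label{lem:iso}
Let $(f_g)$ be a finite family of nonnegative Lipschitz functions on $\R^{2k}$, indexed by odd functions $g:\F\to[-1,1]$, with $\sum_gf_g\le1$. If $\sum_g\int_{\Theta_g}f_g\,d\mu\ge1/4$, then
$$
\sum_g\int|\nabla f_g|\,d\mu\ge k^{1/4}/C .
$$
\end{lemma}

\begin{proof}
The Gaussian isoperimetric inequality and the co-area formula \cite{Led} give, for every bounded Lipschitz $f\ge0$,
$$
\int|\nabla f|\,d\mu\ge\int_0^\infty\mathcal{I}\big(\mu\{f>s\}\big)\,ds ,
$$
where the profile $\mathcal{I}\ge0$ satisfies $\mathcal{I}(a)\ge a\sqrt{\log(1/a)}/C$ for $0<a\le1/2$. Let $s_0=e^{\sqrt{k}/2}\int f\,d\mu$. For $s>s_0$, Markov's inequality gives $\mu\{f>s\}\le e^{-\sqrt{k}/2}$. Hence
$$
\int(f-s_0)_+\,d\mu=\int_{s_0}^\infty\mu\{f>s\}\,ds\le Ck^{-1/4}\int|\nabla f|\,d\mu .
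$$
Apply this to $f=f_g$. Since $f\le s_0+(f-s_0)_+$, Lemma \ref{lem:small} yields
$$
\int_{\Theta_g}f_g\,d\mu\le e^{-\sqrt{k}/2}\int f_g\,d\mu+Ck^{-1/4}\int|\nabla f_g|\,d\mu .
$$
We conclude by summing over $g$.
\end{proof}

The last lemma is a form of the fingerprinting, or score attack, argument \cite{BunEtAl,DwoSmiEtAl,CaiEtAl}.

\begin{lemma}\label{lem:score}
Let $O$ be the output of a randomized algorithm with finite range, run on independent inputs $Y_1,\dots,Y_n$ with law $D_\theta$. Put $f_o(\theta)=\PP(O=o)$. The functions $f_o$ are smooth and Lipschitz, and
\begin{equation}\label{eq:one}
\int\max_o|\nabla f_o|\,d\mu\le3\sqrt{n}.
\end{equation}
If the algorithm is $(\varepsilon,\delta)$-private with $\varepsilon\le1$, then
\begin{equation}\label{eq:all}
\sum_o\int|\nabla f_o|\,d\mu\le n\big(6\varepsilon+48\,\delta\sqrt{k}\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$ and let $J$ be the derivative of $\theta\mapsto m_\theta$. The map $\varphi$ is $k^{-1/2}$-Lipschitz and $|\varphi|\le1$. Hence every unit vector $e\in\R^{2k}$ satisfies
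$$
|Je|\le\|Je\|_{S_1}\le\lambda\sqrt{2/k}\le k^{-1/2}.
$$
The score $\ell(x)=\nabla_\theta\log D_\theta(x)$ has mean zero under $D_\theta$, and
$$
\ip{\ell(x)}{e}=k\ip{x-\overline x}{Je},\qquad\mbox{where }\overline x=\E_{D_\theta}x .
$$
As $\|x\|_{\op}\le12$ on $\F$, we have $|\ell(x)|\le24\sqrt{k}$. If $\theta\in G$, item 2 of Lemma \ref{lem:family} gives
$$
\E_{D_\theta}\ip{\ell(x)}{e}^2\le k^2\,\E_{D_\theta}\ip{x-m_\theta}{Je}^2\le4 .
$$
Put $\sigma(\theta)=2$ on $G$ and $\sigma(\theta)=24\sqrt{k}$ elsewhere. Then $\E_{D_\theta}\ip{\ell}{e}^2\le\sigma(\theta)^2$ for all $\theta$ and all unit vectors $e$, and $\int\sigma\,d\mu\le3$.

Differentiating the finite sum that defines $f_o$ gives
$$
\nabla f_o(\theta)=\E\Big[\mathbf{1}\{O=o\}\sum_{i=1}^n\ell(Y_i)\Big].
$$
By the Cauchy--Schwarz inequality, $|\nabla f_o(\theta)|\le\sigma(\theta)\sqrt{n}$. This proves (\ref{eq:one}) and the Lipschitz property.

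Now choose unit vectors $e_o$ with $\ip{\nabla f_o(\theta)}{e_o}=|\nabla f_o(\theta)|$. Then
$$
\sum_o|\nabla f_o(\theta)|=\sum_{i=1}^n\E\ip{\ell(Y_i)}{e_O}.
$$
Fix $i$, and let $O'$ be the output obtained when $Y_i$ is replaced by an independent copy. Put $W=\ip{\ell(Y_i)}{e_O}$ and $W'=\ip{\ell(Y_i)}{e_{O'}}$. Since $O'$ is independent of $Y_i$, we have $\E W'=0$ and $\E|W'|\le\sigma(\theta)$. Privacy, applied conditionally on all the inputs, gives for $s\ge0$
$$
\PP(W>s)\le e^{\varepsilon}\PP(W'>s)+\delta,\qquad\PP(W<-s)\ge e^{-\varepsilon}\PP(W'<-s)-\delta .
$$
Integrating over $0\le s\le24\sqrt{k}$, we obtain
$$
\E W\le\sinh(\varepsilon)\,\E|W'|+48\,\delta\sqrt{k}\le2\varepsilon\sigma(\theta)+48\,\delta\sqrt{k}.
$$
Summing over $i$ and integrating over $\theta$ gives (\ref{eq:all}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $X_k$ be $\R^{k\times k}$ with the norm that Theorem \ref{thm:norm} attaches to the family of Lemma \ref{lem:family}, and put $K_p=K(p,12)$. Then $\F\subset B_{X_k}$. Each $w_\theta$ has dual norm at most $13$, because $\ip{z}{w_\theta}\le\|z\|_{\op}\le13\|z\|$. Set $\gamma_0=\lambda/(18\cdot13)$.

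Consider a $\gamma_0$-learner with sample size $n$. Both claimed bounds are at most $k^3$ when $c_0\le1$, so we may assume $n\le k^3$. On inputs $Y_1,\dots,Y_n\in\F$, draw independent uniform signs $y_i$ and run the learner on the examples $(y_iY_i,y_i)$. From its classifier $h$, report the odd function
$$
g(x)=\tfrac12\big(h(x)-h(-x)\big),\qquad x\in\F .
$$
This algorithm has finite range, and it is $(\varepsilon,\delta)$-private whenever the learner is. Let $f_g(\theta)$ be the probability that it reports $g$ when the inputs have law $D_\theta$.

Let $\theta\in G$, and let $D'_\theta$ be $D_\theta$ conditioned on $\ip{x}{w_\theta}\ge\lambda/18$. By Lemma \ref{lem:family}, the total variation distance between $D_\theta$ and $D'_\theta$ is at most $2k^{-4}$. The distance between samples of size $n$ is therefore at most $2/k$. For $x\sim D'_\theta$ and a uniform sign $y$, the law of $(yx,y)$ has margin $\gamma_0$, and the error of $h$ under this law is $(1-\E_{D'_\theta}g)/2$. If this error is at most $1/4$, then $\E_{D_\theta}g\ge1/2-4k^{-4}\ge1/3$, that is, $\theta\in\Theta_g$. Consequently,
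\begin{equation}\label{eq:success}
\sum_{g:\ \theta\in\Theta_g}f_g(\theta)\ge\frac12-\frac2k,\qquad\forall\theta\in G .
\end{equation}

Suppose that the learner is private. Integrating (\ref{eq:success}) over $G$ shows that Lemma \ref{lem:iso} applies to $(f_g)$. Since $\delta\sqrt{k}\le\varepsilon$, inequality (\ref{eq:all}) gives $54\,n\varepsilon\ge k^{1/4}/C$. This is item 1, because $k^{1/4}=d^{1/8}$.

Suppose now that the learner is replicable. Let $f_g^\eta(\theta)$ be the probability of reporting $g$ when the internal randomness of the learner is fixed to $\eta$. Comparing $D_\theta$ with $D'_\theta$ for two samples, we have
$$
\E_\eta\sum_gf_g^\eta(\theta)^2\ge\frac9{10}-\frac4k,\qquad\forall\theta\in G .
$$
Put $\tilde f_g^\eta=(2f_g^\eta-1)_+$. Every $a\in[0,1]$ satisfies $a(2a-1)\le(2a-1)_+\le a$. Together with (\ref{eq:success}), this gives for $\theta\in G$
$$
\E_\eta\sum_{g:\ \theta\in\Theta_g}\tilde f_g^\eta(\theta)\ \ge\ 2\,\E_\eta\sum_gf_g^\eta(\theta)^2-1-\sum_{g:\ \theta\notin\Theta_g}f_g(\theta)\ \ge\ \frac3{10}-\frac{10}k .
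$$
Hence Lemma \ref{lem:iso} applies to $(\tilde f_g^\eta)_g$ for some $\eta$. At each $\theta$, at most one $g$ has $f_g^\eta(\theta)>1/2$, so $\sum_g|\nabla\tilde f_g^\eta|\le2\max_g|\nabla f_g^\eta|$ almost everywhere. By (\ref{eq:one}), $6\sqrt{n}\ge k^{1/4}/C$. This is item 2.
\end{proof}

\begin{remark}
In any normed space of dimension $d$, the dual ball has a $(\gamma/2)$-net with at most $(1+4/\gamma)^d$ elements. The private learner for finite classes \cite{KasEtAl} thus needs only $O(d\log(2/\gamma)/\varepsilon)$ examples for $\varepsilon\le1$. At margin $\gamma_0$, with $\varepsilon=1$ and $\delta\le d^{-1/4}$, the worst private sample size over $(p,K_p)$-smooth spaces of dimension $d$ is therefore $d^{\Theta(1)}$. Without privacy it is bounded.
\end{remark}

\section{The infinite dimensional case}\label{sec:infinite}

Since $K_p$ does not depend on $k$, the spaces $X_k$ can be assembled into one.

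\begin{theorem}
For every $q>2$ there is a separable uniformly smooth Banach space $X$ such that:
\begin{enumerate}
\item For every $\gamma\in(0,1]$, the Perceptron makes at most $C_q\gamma^{-q}$ mistakes on sequences with margin $\gamma$.
\item For all sufficiently small $\delta>0$, every $(1,\delta)$-private $\gamma_0$-learner for $X$ has sample size $n\ge\frac{c_0}{2}\,\delta^{-1/2}$.
\item There is no replicable $\gamma_0$-learner for $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=q/(q-1)$ and let $X$ be the $\ell_p$-sum of the spaces $X_k$, $k\ge k_0$. Summing (\ref{eq:smooth}) over $k$ shows that $X$ is $(p,K_p)$-smooth, so item 1 follows from Proposition \ref{prop:perceptron}. A learner for $X$ restricts to a learner for each $X_k$, since functionals on $X_k$ extend to $X$ with the same norm. For item 2, apply Theorem \ref{thm:main} with $k=\lfloor\delta^{-2}\rfloor$. For item 3, let $k$ tend to infinity.
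\end{proof}

Private learnability asks for a sample size $\delta^{-o(1)}$ at fixed accuracy and fixed $\varepsilon$ (see for instance \cite{Gol}). Large margin classification in $X$ is thus not privately learnable. The hinge loss $(1-y\ip{x}{w}/\gamma_0)_+$ dominates the classification error and has minimal risk zero on our distributions. The same conclusion therefore holds for hinge loss minimization, even with nonlinear predictors.

\section{Conclusion}

Uniform smoothness is enough for dimension-free learning with a margin, both in the statistical and in the online model. We have shown that it is not enough under privacy or replicability. The required sample size can be polynomial in the dimension even when the mistake bound is $O(\gamma^{-q})$ with $q$ arbitrarily close to $2$.

Two questions remain open. We do not know whether the exponent $1/8$ is the worst possible. Our constants $K_p$ also grow without bound as $p\to2$, so the argument does not cover $2$-uniformly smooth spaces.

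\end{document}
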